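\documentclass{article}

\usepackage[OT1]{fontenc}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Benign overfitting and the Dvoretzky--Milman theorem\\ for general norms, without concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For all uniformly convex and uniformly smooth norms, we prove that benign overfitting of the minimum norm interpolant passes from the gaussian design to designs with the same covariance that satisfy a weak small-ball assumption. We assume a small signal, symmetry of the noise or of the design, and a Rademacher fixed point of gaussian order. The last condition is automatic for norms of type $2$, such as $\ell_q$ and Schatten norms with $2\leqslant q<\infty$. For these norms we need no independence of coordinates, no concentration, and no moment beyond the second. The main tool is a one-sided Dvoretzky--Milman theorem which holds for every norm under the small-ball assumption and loses only the $K$-convexity constant. The same idea shows that, up to this constant, the gaussian vector has the largest small-ball probabilities in every norm among all vectors with bounded marginal densities. Finally, we show that the condition on the fixed point cannot be dropped for $\ell_q$ with $q<2$.
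\end{abstract}

\section{Introduction}

An estimator overfits benignly if it interpolates noisy data and is nevertheless consistent. For the minimum $\ell_2$-norm interpolant in linear regression, Bartlett, Long, Lugosi and Tsigler \cite{BLLT} described this phenomenon through effective ranks of the covariance matrix. Their proof, like that of \cite{TB}, uses concentration of the input vector.

Shang \cite{Shang} proposed that the real cause is anti-concentration: an input that is well spread can absorb noise, however heavy its tails are. He studied the $\ell_2$ norm under the weak small-ball assumption of Mendelson and Paouris \cite{MP}, with bounds that still involve higher moments through a chaining functional. He also observed that noise absorption is a one-sided Dvoretzky--Milman property, and followed this route for gaussian inputs. The Euclidean case was later developed under weak moment assumptions in \cite{LS,GLS}.

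Much less is known for other norms. Koehler, Zhou, Sutherland and Srebro \cite{KZSS} gave sufficient conditions for an arbitrary norm and a gaussian input, and asked about non-gaussian inputs. Kur and Bizeul \cite{KB} used $2$-uniform convexity to extend the gaussian rates of \cite{DRSY} for $\ell_q$ norms to i.i.d.\ sub-gaussian coordinates. Barzilai and Shamir \cite{BS} treated independent sub-gaussian coordinates, for $\ell_q$ norms with $q>1$ and for general norms satisfying a central limit condition and a uniform concentration condition. They also showed that the gaussian results for $\ell_1$ can fail for Rademacher inputs. Adamczak, Lecu\'e, Shang and Strzelecka \cite{ALSS} treated $\ell_q$ norms for inputs that have the convex concentration property, are log-concave, or have independent coordinates with enough moments. Their work is the nearest to ours, and it rests on Dvoretzky--Milman theorems for $\ell_{q'}$ in these three situations.

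There are two obstacles to proving Shang's proposal for a general norm. The small-ball assumption concerns only Euclidean projections, and a general norm has no preferred coordinates to which it could be applied. Moreover, without concentration the cost of fitting the noise is known at best up to a constant factor, whereas arguments that compare norms, as in \cite{KZSS}, need a factor $1+o(1)$. We overcome both obstacles and prove three results.
\begin{itemize}
\item Benign overfitting for the gaussian design implies benign overfitting for small-ball designs, in every uniformly convex and uniformly smooth norm, under the conditions listed in the abstract (Theorem \ref{thm_main}).
\item The one-sided Dvoretzky--Milman theorem holds for every norm under the weak small-ball assumption (Theorem \ref{thm_DM}).
\item Bounded marginal densities imply gaussian small-ball estimates in every norm and at every scale (Theorem \ref{thm_comparison}).
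\end{itemize}

The last two results belong to Asymptotic Geometric Analysis. The link between small-ball estimates and one-sided Dvoretzky theorems is due to Klartag and Vershynin \cite{KV} in the gaussian case; see also \cite{Mourtada}. Under assumptions like ours, small-ball estimates were known for Euclidean and $\ell_q$ norms of linear images \cite{RV,MP}. Gaussian comparisons for general norms have been studied for log-concave vectors, see \cite{EL,Harge}, but our vectors need not be log-concave. Our idea is to find a basis adapted to the norm, and then to couple the vector with independent signs by successive median cuts. This reduces a general norm to a coordinate small-ball estimate, the type of estimate on which \cite{Shang} is built.

\subsection{Background and notation}

We observe $Y_i=\ip{X_i}{\alpha^\ast}+\xi_i$ for $i\leqslant N$, where $\alpha^\ast\in\R^p$ and $p>N$. The inputs are $X_i=\Sigma^{1/2}Z_i$, where $\Sigma$ is positive definite and the $Z_i$ are independent copies of a vector $Z$ that is isotropic, meaning $\E ZZ^T=I$. Let $\Gamma$ be the matrix with rows $Z_i^T$. The noise $\xi=(\xi_i)_{i\leqslant N}$ is independent of $\Gamma$ and has i.i.d.\ coordinates, normalized by $\E\xi_1^2=1$. Given a norm $\|\cdot\|$ with unit ball $B$ and dual norm $\|\cdot\|_\ast$, let
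\[
\hat\alpha\in\mathrm{argmin}\left\{\|\alpha\|:\ \ip{X_i}{\alpha}=Y_i\text{ for all }i\leqslant N\right\}.
\]
We write $|\cdot|$ for the Euclidean norm and $B_2$ for its unit ball. The prediction error is $|\Sigma^{1/2}(\hat\alpha-\alpha^\ast)|$, taken to be infinite if there is no interpolant. In asymptotic statements, $p$, $\Sigma$, $\alpha^\ast$, $Z$ and the norm depend on $N$, while the law of $\xi_1$ is fixed. Overfitting is \emph{benign} if the prediction error tends to $0$ in probability.

Throughout, $G$ is a standard gaussian vector in $\R^p$, $(\eps_i)$ are independent uniform signs, $P_F$ is the orthogonal projection onto a subspace $F$, and $q'=q/(q-1)$. For a symmetric convex body $T$, let $\|\cdot\|_T$ be its gauge and $\|x\|_{T^\circ}=\sup_{t\in T}\ip{x}{t}$. We use the gaussian width and two truncations of it:
\[
w(T)=\E\sup_{t\in T}\ip{G}{t},\qquad
w_{>m}(T)=\min_{\mathrm{codim}F\leqslant m}w(P_FT),\qquad
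w_{\leqslant m}(T)=\max_{\dim F=m}w(P_FT).
\]
In the regression problem we take $T=\Sigma^{1/2}B$. The positive constants $c,C$ may change from line to line.

\subsection{Structure of this paper}

Section \ref{sec_prelim} introduces the assumptions and the complexity parameters. Section \ref{sec_main} states the results and gives examples. Section \ref{sec_estimation} proves the two geometric theorems and bounds the estimation error. Section \ref{sec_prediction} bounds the prediction error and proves Theorem \ref{thm_main}. Section \ref{sec_discussion} examines the hypotheses.

\section{Preliminaries}\label{sec_prelim}

\subsection{Geometry of the norm}

\begin{definition}
Let $\psi:[0,\infty)\to[0,\infty)$ be continuous, concave and non-decreasing, with $\psi(0)=0$. A norm is \emph{$\psi$-regular} if, for all $a,b\in B$ and $u\geqslant0$,
\begin{align}
\|a-b\|&\leqslant\psi\left(1-\|(a+b)/2\|\right),\label{eq_UC}\\
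\tfrac12\left(\|a+ub\|+\|a-ub\|\right)&\leqslant1+u\psi(u).\label{eq_US}
\end{align}
\end{definition}

A family of norms is $\psi$-regular for a common $\psi$ exactly when it is uniformly convex and uniformly smooth with common moduli. For $\ell_q$ and Schatten norms with $1<q<\infty$, one can take $\psi(u)=Cu^c$ with constants depending only on $q$, see \cite{BCL}. Taking $b=-a$ in \eqref{eq_UC} gives $\psi(1)\geqslant2$. By concavity, $\psi(u)\geqslant2u$ for $u\leqslant1$, and $\psi(Au)\leqslant A\psi(u)$ for $A\geqslant1$.

The (gaussian) \emph{$K$-convexity constant} $K(T)$ is the least $K$ such that, for every square integrable $\phi:\R^p\to\R^p$,
\begin{equation}\label{eq_K}
\E\|WG\|_T^2\leqslant K^2\,\E\|\phi(G)\|_T^2,\qquad\text{where }W=\E\,\phi(G)G^T.
\end{equation}
It is invariant under invertible linear maps, and $K(T^\circ)=K(T)$. By theorems of Pisier, $K(T)\leqslant C\log(2p)$ always, and $K(T)\leqslant C(\psi)$ if $\|\cdot\|_T$ satisfies \eqref{eq_UC}; see \cite{Pisier82} and \cite[Chapter 2]{Pisier89}.

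The \emph{type $2$ constant} of the norm is the least $T_2$ with $\E\|\sum_ig_ix_i\|^2\leqslant T_2^2\sum_i\|x_i\|^2$ for all finite sequences $(x_i)$, where the $g_i$ are independent standard gaussians. For $\ell_q$ and Schatten norms with $2\leqslant q<\infty$, it is at most $C\sqrt q$.

\subsection{Complexity parameters}

Let $\omega(r)=w(T\cap rB_2)$, where $T=\Sigma^{1/2}B$. This function is concave, non-decreasing and bounded. For small $r$ it equals $r\E|G|>r\sqrt N$. Hence there are unique $r^\ast>0$ and $\eta^\ast\in(0,1/2]$ such that
\begin{equation}\label{eq_fixed}
\omega(r^\ast)=r^\ast\sqrt N,\qquad \omega(\eta^\ast r^\ast)=(1-\eta^\ast)\,\omega(r^\ast).
\end{equation}
The first is the usual gaussian fixed point. The second is small when the width at that scale is almost attained by much shorter vectors, and it plays the role of the effective rank conditions. We measure the signal by
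\[
b^\ast=\min_{\alpha\in\R^p}\left\{r^\ast\|\alpha\|+|\Sigma^{1/2}(\alpha^\ast-\alpha)|\right\}.
\]
None of these three parameters depends on the law of $Z$.

\subsection{Small Ball Method}

\begin{definition}[\cite{MP}]
Let $\kappa>0$ and $0<\theta<1$. A random vector $Z$ satisfies the \emph{weak small-ball assumption} wSBA$(\kappa,\theta)$ if, for every subspace $F$ of dimension $k\geqslant1$ and every $z\in\R^p$,
\begin{equation}\label{eq_wSBA}
\PP\left\{|P_FZ-z|\leqslant\kappa\sqrt k\right\}\leqslant\theta^k.
\end{equation}
\end{definition}

This is the assumption of \cite{Shang}, where $\theta$ is written $\mathcal L\kappa$. There $k=p$ is excluded, but that case follows on replacing $(\kappa,\theta)$ by $(\kappa/\sqrt2,\sqrt\theta)$. We allow any $\theta<1$.

The assumption is preserved by mixtures and by adding an independent vector. Thus $(G+V)/\sqrt2$ satisfies it for \emph{every} isotropic $V$ independent of $G$, so it implies no concentration. It holds whenever all $k$-dimensional marginals have densities bounded by $L^k$, and hence for isotropic log-concave vectors by the slicing theorem \cite{KL}.

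It also holds for independent centered coordinates with unit variances and bounded fourth moments. Indeed, if $Z'$ is an independent copy of $Z$, the square of the probability in \eqref{eq_wSBA} is at most $\PP\{|P_F(Z-Z')|\leqslant2\kappa\sqrt k\}$. Let $J=\{j:c\leqslant|\ip{Z-Z'}{e_j}|\leqslant C\}$. By Chernoff's bound, $\sum_{j\in J}|P_Fe_j|^2\geqslant ck$ except with probability $e^{-ck}$. Convex concentration for the signs of the coordinates in $J$ then gives the bound $Ce^{-ck}$ for small $\kappa$. The Paley--Zygmund inequality handles bounded $k$.

The Rademacher fixed point is defined by
\[
\omega_Z(r)=\E\sup_{t\in T\cap rB_2}\frac1{\sqrt N}\sum_{i=1}^N\eps_i\ip{Z_i}{t},\qquad
r_Q=\inf\left\{r>0:\ \omega_Z(r)\leqslant\zeta r\sqrt N\right\},
\]
where $\zeta=\kappa(1-\theta)/8$. For isotropic $Z$ we have $\zeta\leqslant1/8$.

\begin{Lemma}[Small ball method \cite{KM}]\label{lem_lower}
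Let $Z$ satisfy wSBA$(\kappa,\theta)$, and let $r>0$ with $r\geqslant r_Q$. With probability at least $1-\exp(-(1-\theta)^2N/32)$,
\[
|t|\leqslant r\|t\|_T+\frac{|\Gamma t|}{\zeta\sqrt N}\qquad\text{for all }t\in\R^p.
\]
\end{Lemma}

\begin{proof}
By \cite[Proposition 5.1]{Tropp}, for any set $E$ and any $x>0$, with probability at least $1-e^{-x^2/2}$,
\[
\inf_{t\in E}|\Gamma t|\geqslant\frac\kappa2\sqrt N\inf_{t\in E}\PP\{|\ip Zt|\geqslant\kappa\}-2\,\E\sup_{t\in E}\frac1{\sqrt N}\sum_{i}\eps_i\ip{Z_i}t-\frac{\kappa x}2.
\]
Take $E=S^{p-1}\cap r^{-1}T$ and $x=(1-\theta)\sqrt N/4$. Since $\omega_Z(r)/r$ is continuous and non-increasing, the right side is at least $(4\zeta-2\zeta-\zeta)\sqrt N$. Unit vectors outside $E$ satisfy $1\leqslant r\|t\|_T$.
\end{proof}

\begin{Lemma}[Comparison of fixed points]\label{lem_rQ}
Let $Z$ be isotropic and satisfy wSBA$(\kappa,\theta)$. Suppose that one of the following holds.
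\begin{enumerate}
\item[(a)] The type $2$ constant of the norm is at most $M_0$.
\item[(b)] The norm is $\ell_q$ with $1<q<2$, and $\|\ip Zu\|_{L_{q'}}\leqslant M_0|u|$ for all $u$.
\item[(c)] $Z$ is sub-gaussian with constant $M_0$.
\end{enumerate}
Then $\eta^\ast\leqslant c$ implies $r_Q\leqslant Cr^\ast$. The constants depend only on $\kappa,\theta,M_0,K(B)$, and on $q$ in case (b).
\end{Lemma}

\begin{proof}
The vector $S=N^{-1/2}\sum_i\eps_iZ_i$ is isotropic. We first show that, for every $p\times p$ matrix $A$,
\begin{equation}\label{eq_upper_comp}
\E\|AS\|_\ast\leqslant C\left(\E\|AG\|_\ast^2\right)^{1/2}.
\end{equation}
In case (c), this is the majorizing measure theorem \cite{Talagrand}. In case (b), the inequalities of Khintchine and Minkowski give $\|\ip Su\|_{L_{q'}}\leqslant C|u|$. If $a_j$ are the rows of $A$, then $\E\|AS\|_{q'}\leqslant C(\sum_j|a_j|^{q'})^{1/q'}\leqslant C\E\|AG\|_{q'}$.

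In case (a), choose $v\in B$ with $\ip{AS}v=\|AS\|_\ast$, and put $D=\E vv^T$. This matrix is a finite convex combination of matrices $xx^T$ with $x\in B$, so $\E\|D^{1/2}G\|^2\leqslant M_0^2$. By Cauchy--Schwarz in an eigenbasis of $A^TDA$,
\[
\E\ip S{A^Tv}\leqslant\tr\big((A^TDA)^{1/2}\big)=\E\ip{AG}{D^{1/2}OG}
\]
for some orthogonal matrix $O$. This proves \eqref{eq_upper_comp}.

Next, the support function of $T\cap rB_2$ is $h(x)=\min_{x_0+x_1=x}\{\|\Sigma^{1/2}x_0\|_\ast+r|x_1|\}$. Let $G=\phi_0(G)+\phi_1(G)$ be an optimal decomposition and put $W_i=\E\phi_i(G)G^T$, so that $W_0+W_1=I$. By \eqref{eq_upper_comp}, \eqref{eq_K}, Bessel's inequality and the equivalence of gaussian moments,
\[
\omega_Z(r)\leqslant\E\|\Sigma^{1/2}W_0S\|_\ast+r\|W_1\|_{\mathrm{HS}}\leqslant C\left(\E h(G)^2\right)^{1/2}\leqslant C_1\omega(r),
\]
where we may take $C_1\geqslant1$. By concavity and \eqref{eq_fixed}, $\omega(xr^\ast)\leqslant(1+2x\eta^\ast)r^\ast\sqrt N$ for $x\geqslant1$. Take $x=2C_1/\zeta$. If $\eta^\ast\leqslant1/(2x)$, then $r_Q\leqslant xr^\ast$.
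\end{proof}

\section{Main Result}\label{sec_main}

\begin{thm}[Benign overfitting]\label{thm_main}
Fix $\psi$, $\kappa>0$ and $\theta\in(0,1)$. Consider a sequence of regression problems with $\psi$-regular norms and $b^\ast\to0$. Suppose that overfitting is benign when $Z$ is standard gaussian, or equivalently that $\eta^\ast\to0$. Then it is benign for every sequence of isotropic vectors $Z$ such that
\begin{enumerate}
\item[(i)] $Z$ satisfies wSBA$(\kappa,\theta)$;
\item[(ii)] $Z$ or $\xi_1$ is symmetric;
\item[(iii)] $r_Q=O(r^\ast)$.
\end{enumerate}
Condition (iii) can be omitted if the type $2$ constants of the norms are bounded. It can also be omitted in cases (b) and (c) of Lemma \ref{lem_rQ}, with $q$ and $M_0$ fixed.
\end{thm}

Theorem \ref{thm_prediction} gives a non-asymptotic version. The noise is absorbed by means of the next theorem, which holds for every norm.

\begin{thm}[One-sided Dvoretzky--Milman theorem]\label{thm_DM}
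Let $\Gamma$ have $N$ independent isotropic rows satisfying wSBA$(\kappa,\theta)$. There are $c,C$, depending only on $\kappa,\theta$, with the following property. For every symmetric convex body $T\subset\R^p$ and every integer $m\geqslant CN$, with probability at least $1-e^{-cm}$,
\[
\Gamma T\supset\frac{c}{K(T)}\,w_{>m}(T)\,B_2^N.
\]
\end{thm}

Let $d_\ast=w(T)^2/\max_{t\in T}|t|^2$ be the Dvoretzky dimension. Then $w_{>m}(T)\geqslant w(T)/2$ for $m\leqslant d_\ast/4$. So for $N\leqslant cd_\ast$ we obtain the classical radius $w(T)$, up to the factor $c/K(T)$, with probability $1-e^{-cd_\ast}$. For larger $N$ the truncation is needed. A gaussian matrix gives expected inradius at most $w_{>N-1}(T)$, as one sees by testing a unit vector $\lambda$ with $P_{F^\perp}\Gamma^T\lambda=0$.

If anti-concentration holds at all scales, we get a comparison at all scales, with no moment assumption.

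\begin{thm}[Small-ball comparison]\label{thm_comparison}
Suppose that $P_FZ$ has a density bounded by $L^{\dim F}$ for every nonzero subspace $F$. Then, for every symmetric convex body $D\subset\R^p$ and every $z\in\R^p$,
\[
\PP\{Z\in z+D\}\leqslant2\,\PP\left\{G\in28\,L\,K(D)\,D\right\}.
\]
\end{thm}

In both theorems, $K$ cannot be replaced by a function that is $o(K)$. Take $Z$ uniform on $D=[-\sqrt3,\sqrt3]^p$, for which $L=1$ is admissible \cite{Ball}, and let $T$ be the $\ell_1$ ball. Then $\|Z\|_\infty\leqslant\sqrt3$, while $\|G\|_\infty$ and $K(T)=K(D)$ are of order $\sqrt{\log p}$.

\subsection{Examples}\label{subsec_examples}

Suppose that there are numbers $\Lambda=\Lambda_N$ such that
\begin{equation}\label{eq_flat}
\omega\big(x\Lambda/\sqrt N\big)/\Lambda\to1\qquad\text{for every fixed }x>0.
\end{equation}
Then \eqref{eq_fixed} gives $r^\ast\sim\Lambda/\sqrt N$ and $\eta^\ast\to0$. We verify \eqref{eq_flat} in two cases.

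\paragraph{$\ell_q$ norms.}
Fix $1<q<\infty$ and let $\Sigma=\mathrm{diag}(\lambda_j)$. Put $a_j=\lambda_j^{q'/2}$ and
\[
\Lambda^{q'}=\E|g_1|^{q'}\sum_{j>k}a_j,\qquad R_k=\frac{(\sum_{j>k}a_j)^2}{\sum_{j>k}a_j^2},
\]
where $G=(g_j)$. Assume that, for some $k=k_N$,
\begin{equation}\label{eq_lq}
\frac kN\to0,\qquad\frac N{R_k}\to0,\qquad\frac{\Lambda\|\alpha^\ast_{\leqslant k}\|_q}{\sqrt N}\to0,\qquad|\Sigma^{1/2}\alpha^\ast_{>k}|\to0.
\end{equation}
Splitting the coordinates at $k$ gives $\omega(r)\leqslant r\sqrt k+\Lambda$. For a lower bound, let $v_j=\Lambda^{1-q'}a_j|g_j|^{q'-1}\mathrm{sign}(g_j)$ for $j>k$, and $v_j=0$ otherwise. Both $\|v\|_T^q$ and $\ip Gv/\Lambda$ equal $\Lambda^{-q'}\sum_{j>k}a_j|g_j|^{q'}$, which has mean $1$ and variance $O(1/R_k)$. Also $\E|v|^2=O(\Lambda^2/R_k)=o(\Lambda^2/N)$. This proves \eqref{eq_flat}, and then $b^\ast\to0$.

Under (i) and (ii), the conditions \eqref{eq_lq} therefore imply benign overfitting. We need only second moments if $q\geqslant2$, and $L_{q'}$--$L_2$ equivalence if $q<2$. For $q\leqslant2$, these are the conditions of \cite[Theorem 1.1]{ALSS}. That theorem needs no symmetry. It does require independent coordinates with $2q'+\eps$ moments, a fourth moment of the noise, and $N$ below the Dvoretzky dimension of the tail.

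\paragraph{General norms.}
Let $F$ have codimension $k=o(N)$, and put $\Lambda=w(P_FT)$ and $d=\max_{t\in T}|P_Ft|$. Assume that $N=o(\Lambda^2/d^2)$. Again $\omega(r)\leqslant r\sqrt k+\Lambda$. On the other hand,
\[
\omega(d)\geqslant w(T\cap F)=\E\min_{y\in F^\perp}\|P_FG+y\|_{T^\circ}.
\]
With probability tending to one, the minimizer satisfies $\|y\|_{T^\circ}\leqslant4\Lambda$. This ball of $F^\perp$ has an $\eps\Lambda$-net of size $(12/\eps)^k$. For each fixed $y$, the function $\|P_FG+y\|_{T^\circ}$ is $d$-Lipschitz in $G$ and has mean at least $\Lambda$. Gaussian concentration and a union bound give $\omega(d)\geqslant(1-o(1))\Lambda$, which proves \eqref{eq_flat}.

For instance, take the Schatten norm $S_q$ on $n\times n$ matrices, with $2\leqslant q<\infty$, and let $\Sigma$ act as $s^2I$ on $F$. If $k\ll n^2$, then $\Lambda$ is of order $sn^{1/2+1/q'}$ and $d\leqslant sn^{1/2-1/q}$. Overfitting is then benign for every design satisfying (i) and (ii), provided that
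\[
k\ll N\ll n^2,\qquad sn^{1/2+1/q'}\|\alpha^\ast\|_{S_q}\ll\sqrt N.
\]

\section{Estimation Error}\label{sec_estimation}

Theorem \ref{thm_DM} bounds the cost of fitting the noise, and hence the estimation error, as in \cite{CLvdG,Shang}.

\begin{thm}[Estimation error]\label{thm_estimation}
Let $Z$ be isotropic and satisfy wSBA$(\kappa,\theta)$, and let the norm be arbitrary. For $m\geqslant CN$, with probability at least $1-e^{-cm}$, simultaneously for all $\alpha^\ast$ and all $\xi\in\R^N$,
\[
\|\hat\alpha-\alpha^\ast\|\leqslant2\|\alpha^\ast\|+\frac{CK(B)\,|\xi|}{w_{>m}(\Sigma^{1/2}B)}.
\]
Here $c,C$ depend only on $\kappa,\theta$, and $m<p$.
\end{thm}

\begin{proof}
By Theorem \ref{thm_DM}, there is an $\alpha$ with $\Gamma\Sigma^{1/2}\alpha=\xi$ whose norm is at most the last term. Since $\alpha^\ast+\alpha$ is an interpolant, $\|\hat\alpha\|\leqslant\|\alpha^\ast\|+\|\alpha\|$.
\end{proof}

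The proof of Theorem \ref{thm_DM} has two parts. First we show that a vector satisfying \eqref{eq_wSBA} on large subspaces cannot be small in any norm. Then we show that $\Gamma^T\lambda$ is such a vector, even when $\lambda$ is chosen after seeing $\Gamma$.

\subsection{Coordinate small ball estimates in an adapted basis}

Fix a symmetric convex body $T$ and write $K=K(T)$. The first lemma is a minimax form of the trace duality of Figiel and Tomczak-Jaegermann \cite{FT}.

\begin{Lemma}[Adapted basis]\label{lem_basis}
Let $\mathcal Q$ be a nonempty compact convex set of positive semidefinite matrices, and let $\mu=\min_{Q\in\mathcal Q}\E\|QG\|_{T^\circ}$. There are an orthonormal basis $(u_j)$ and numbers $s_1\geqslant\cdots\geqslant s_p\geqslant0$ such that
\[
\E\Big\|\sum_js_j\eps_ju_j\Big\|_T\leqslant\sqrt{\pi/2}\,K,
\qquad\text{and}\qquad
\sum_js_jq_j\geqslant\mu\ \text{ whenever }\sum_jq_ju_ju_j^T\in\mathcal Q.
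\]
\end{Lemma}

\begin{proof}
The set $\mathcal W=\{W:\E\|WG\|_T^2\leqslant K^2\}$ is compact and convex. Given $Q\in\mathcal Q$, choose $\phi(G)\in T$ with $\ip{QG}{\phi(G)}=\|QG\|_{T^\circ}$. By \eqref{eq_K}, the matrix $W=\E\phi(G)G^T$ lies in $\mathcal W$, and $\tr(QW)\geqslant\mu$. By the minimax theorem, a single $W\in\mathcal W$ satisfies $\tr(QW)\geqslant\mu$ for all $Q\in\mathcal Q$.

Let $W=\sum_js_ju_jv_j^T$ be its singular value decomposition. Then $WG$ has the law of $\sum_js_j\eps_j|g_j|u_j$, and Jensen's inequality gives the first claim. For $Q=\sum_jq_ju_ju_j^T\in\mathcal Q$, we have $\mu\leqslant\tr(QW)=\sum_js_jq_j\ip{u_j}{v_j}\leqslant\sum_js_jq_j$.
\end{proof}

The next lemma is the key step. It produces signs that are independent of each other, yet correlated with the coordinates of a given vector.

\begin{Lemma}[Coupling by median cuts]\label{lem_coupling}
Let $U=(U_j)_{j\leqslant p}$ be a bounded random vector and let $0<\tau\leqslant1$. On an extension of the probability space there are independent uniform signs $(\eps_j)$ and a bounded random vector $\tilde U$ such that $\E\eps_jU_j=\tau\E|\tilde U_j|$ for all $j$, and
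\begin{equation}\label{eq_coupling}
\PP\{(\tilde U_j)_{j\leqslant n}\in A\}\leqslant(1+\tau)^n\sup_{z\in\R^n}\PP\{(U_j)_{j\leqslant n}\in z+A\}
\end{equation}
for every $n\leqslant p$ and every Borel set $A\subset\R^n$.
\end{Lemma}

\begin{proof}
Suppose that $\eps_{<j}=(\eps_1,\ldots,\eps_{j-1})$ has been constructed. For $\sigma\in\{\pm1\}^{j-1}$, let $m_j(\sigma)$ be a median of $U_j$ given $\eps_{<j}=\sigma$. Put $\chi_\sigma(x)=\mathrm{sign}(x-m_j(\sigma))$ for $x\neq m_j(\sigma)$. Because $m_j(\sigma)$ is a median, we can choose $\chi_\sigma(m_j(\sigma))\in[-1,1]$ so that $\E[\chi_\sigma(U_j)\mid\eps_{<j}=\sigma]=0$. Draw $\eps_j\in\{\pm1\}$ with
\[
\E[\eps_j\mid U,\eps_{<j}]=\tau\chi_{\eps_{<j}}(U_j),
\]
and put $\tilde U_j=U_j-m_j(\eps_{<j})$. Then $\E[\eps_j\mid\eps_{<j}]=0$. So the signs are independent and uniform, and $\E\eps_jU_j=\E\eps_j\tilde U_j=\tau\E|\tilde U_j|$.

Given $U$, each value of $\eps_{<n}$ has probability at most $((1+\tau)/2)^{n-1}$. For each of these $2^{n-1}$ values, $(\tilde U_j)_{j\leqslant n}$ is a deterministic translate of $(U_j)_{j\leqslant n}$. Summing over them gives \eqref{eq_coupling}.
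\end{proof}

Suppose that $\|U\|_{T^\circ}\leqslant t$ almost surely. Apply Lemma \ref{lem_coupling} to the coordinates of $U$ in the basis of Lemma \ref{lem_basis}. This gives
\begin{equation}\label{eq_key}
\tau\sum_js_j\E|\tilde U_j|=\E\Big\langle U,\sum_js_j\eps_ju_j\Big\rangle\leqslant\sqrt{\pi/2}\,Kt.
\end{equation}
Since $(s_j)$ is non-increasing, it remains to bound the partial sums of $\E|\tilde U_j|$ from below.

\begin{Lemma}[From projections to norms]\label{lem_norms}
Let $m\geqslant1$ be an integer. Suppose that $U$ satisfies \eqref{eq_wSBA} for all subspaces of dimension at least $m$, and that $\|U\|_{T^\circ}\leqslant t$ almost surely. Then $t\geqslant c(\theta)\kappa\,w_{>4m}(T)/K$.
\end{Lemma}

\begin{proof}
Apply Lemma \ref{lem_basis} with $\mathcal Q=\{Q:0\preceq Q\preceq I,\ \tr(I-Q)\leqslant2m\}$. Every $Q\in\mathcal Q$ has at most $4m$ eigenvalues below $1/2$. Hence $QG$ is distributed as $P_FG/2$ plus an independent centered gaussian vector, for some $F$ of codimension at most $4m$. It follows that
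\[
\sum_{j>2m}s_j\geqslant\mu\geqslant w_{>4m}(T)/2.
\]

Choose $\tau=\tau(\theta)\leqslant1/2$ with $(1+\tau)(e/\tau)^\tau\leqslant\theta^{-1/4}$. For $2m\leqslant n\leqslant p$, let $A$ be the set of $x\in\R^n$ with at most $\tau n$ coordinates exceeding $\kappa$ in absolute value. If $x\in A$, then $|x_J|\leqslant\kappa\sqrt{|J|}$ for some set of coordinates $J$ with $|J|\geqslant(1-\tau)n\geqslant n/2\geqslant m$. There are at most $(e/\tau)^{\tau n}$ such sets. By \eqref{eq_wSBA} and \eqref{eq_coupling}, we obtain the coordinate small-ball estimate
\[
\PP\{(\tilde U_j)_{j\leqslant n}\in A\}\leqslant(1+\tau)^n(e/\tau)^{\tau n}\theta^{n/2}\leqslant\theta^{n/4}.
\]
Therefore $\sum_{j\leqslant n}\E|\tilde U_j|\geqslant(1-\theta^{1/4})\tau\kappa\,(n-2m)_+$ for every $n\leqslant p$. Summation by parts gives
\[
\sum_js_j\E|\tilde U_j|\geqslant(1-\theta^{1/4})\tau\kappa\sum_{j>2m}s_j,
\]
and \eqref{eq_key} completes the proof.
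\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_comparison}]
We may assume that $\delta=\PP\{Z\in z+D\}$ is positive. Let $U$ have the law of $Z-z$ conditioned on this event. We use \eqref{eq_key} with $T=D^\circ$, $t=\tau=1$, and the convex set $\mathcal Q=\{Q:0\preceq Q\preceq I,\ \det Q\geqslant\delta\}$.

By \eqref{eq_coupling}, $(\tilde U_j)_{j\leqslant n}$ has a density bounded by $(2L)^n/\delta$. In particular $a_j=\E|\tilde U_j|>0$, and Jensen's inequality gives
\[
e^{-n}\leqslant\E\exp\Big(-\sum_{j\leqslant n}|\tilde U_j|/a_j\Big)\leqslant\frac{(2L)^n}{\delta}\prod_{j\leqslant n}2a_j.
\]
Thus the numbers $b_j=4eLa_j$ satisfy $S_n:=\sum_{j\leqslant n}\log b_j\geqslant\log\delta$ for $0\leqslant n\leqslant p$.

Put $M_n=\min_{0\leqslant i\leqslant n}S_i$, $x_n=S_n-M_n\geqslant0$ and $q_j=\exp(M_j-M_{j-1})$. Then $0<q_j\leqslant1$ and $\prod_jq_j\geqslant\delta$, so $\sum_js_jq_j\geqslant\mu$. If $q_j<1$, then $x_j=0$. Hence, for every $j$,
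\[
b_j-q_j\geqslant q_j\log(b_j/q_j)=q_j(x_j-x_{j-1})\geqslant x_j-x_{j-1}.
\]
So all partial sums of $b_j-q_j$ are non-negative, and summation by parts gives $\sum_js_jb_j\geqslant\mu$. By \eqref{eq_key}, $\mu\leqslant4e\sqrt{\pi/2}\,LK\leqslant14LK$.

Let $Q\in\mathcal Q$ attain $\mu$. By Markov's inequality, $\PP\{QG\in28LKD\}\geqslant1/2$. Since $Q\preceq I$ and $\det Q\geqslant\delta$, the density of $QG$ is at most $1/\delta$ times that of $G$. Hence $\PP\{G\in28LKD\}\geqslant\delta/2$.
\end{proof}

\subsection{Lower bound of the inradius}

In this subsection $\Gamma$ is as in Theorem \ref{thm_DM}, and all constants depend only on $\kappa,\theta$.

We use an inequality of Bobkov and Chistyakov \cite{BC}. For $\nu>1$ and a random vector $V$ in $\R^k$ with density $f$, let $\mathcal N_\nu(V)=(\int f^\nu)^{-2/(k(\nu-1))}$. For independent vectors with densities,
\begin{equation}\label{eq_EPI}
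\mathcal N_\nu\Big(\sum_iV_i\Big)\geqslant c_\nu\sum_i\mathcal N_\nu(V_i),\qquad c_\nu=e^{-1}\nu^{1/(\nu-1)}.
\end{equation}
Note that $c_\nu\to1$ as $\nu\to1$, that $\mathcal N_\nu$ is $2$-homogeneous, and that $\mathcal N_\nu(V)\geqslant\|f\|_\infty^{-2/k}$.

\begin{Lemma}[A fixed combination of rows]\label{lem_fixed}
There are $\kappa_0>0$, $\theta_0<1$ and $k_0$ such that, for every $\lambda\in S^{N-1}$, the vector $\Gamma^T\lambda$ satisfies \eqref{eq_wSBA} with constants $(\kappa_0,\theta_0)$ for all subspaces of dimension $k\geqslant k_0$.
\end{Lemma}

\begin{proof}
Identify $F$ with $\R^k$; we may assume that $z\in F$. Let $\Theta_i$ be uniform on $\kappa\sqrt kB_2^k$, independent of each other and of $\Gamma$. Put $v_k=\mathrm{vol}(\sqrt kB_2^k)^{2/k}$, which tends to $2\pi e$. By \eqref{eq_wSBA}, the density of $P_FZ_i+\Theta_i$ is at most $(\theta^2/(\kappa^2v_k))^{k/2}$. So by \eqref{eq_EPI}, the vector $V=\sum_i\lambda_i(P_FZ_i+\Theta_i)$ satisfies
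\[
\mathcal N_\nu(V)\geqslant c_\nu\kappa^2v_k/\theta^2.
\]

Suppose that the event $A=\{|P_F\Gamma^T\lambda-z|\leqslant\kappa_0\sqrt k\}$ has probability $\delta>0$. Let $f$ be the density of $V$, and $f_A$ its density given $A$. Since $\E[|V-z|^2\mid A]\leqslant(\kappa_0^2+\kappa^2)k$, the entropy $H$ of $f_A$ is at most $\frac k2\log(2\pi e(\kappa_0^2+\kappa^2))$. By Jensen's inequality,
\[
\int f^\nu\geqslant\delta^\nu\int f_A^\nu\geqslant\delta^\nu e^{-(\nu-1)H}.
\]
Combining these bounds gives
\[
\delta^{2\nu/(k(\nu-1))}\leqslant\theta^2\cdot\frac{2\pi e}{v_k}\cdot\frac{1+\kappa_0^2/\kappa^2}{c_\nu}.
\]
The right side is at most $\theta$ when $\nu$ is close to $1$, $\kappa_0$ is small and $k$ is large. Take $\theta_0=\theta^{(\nu-1)/(2\nu)}$.
\end{proof}

We have no useful bound on the operator norm of $\Gamma$. We therefore use a net built by random rounding, with a different mesh for each row. This construction is due to Livshyts \cite{Livshyts}.

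\begin{Lemma}[All combinations of rows]\label{lem_uniform}
There are $\kappa_1>0$, $\theta_1<1$ and $C_1$ such that, for every subspace $F$ of dimension $k\geqslant C_1N$ and every $z$,
\[
\PP\left\{\exists\lambda\in S^{N-1}:\ |P_F\Gamma^T\lambda-z|\leqslant\kappa_1\sqrt k\right\}\leqslant\theta_1^k.
\]
\end{Lemma}

\begin{proof}
Let $\kappa_1=\min\{\kappa_0/4,1/2\}$, and choose $a>0$ with $4^a\theta_0<1$. Let $n_i$ be the least integer $n\geqslant0$ with $|P_FZ_i|\leqslant2^n\sqrt k$. By isotropy, $\E2^{n_i}\leqslant1+2\E|P_FZ_i|/\sqrt k\leqslant3$. By independence, $\sum_in_i\leqslant ak$ except with probability $3^N2^{-ak}$.

For each sequence $(m_i)_{i\leqslant N}$ of non-negative integers with sum at most $ak$, take the points of the lattice $\prod_i(\kappa_12^{-m_i}N^{-1/2}\mathbb Z)$ whose norm lies in $[1/2,3/2]$. The lattice cells have diameter at most $\kappa_1$. By comparison with the volume of $2B_2^N$, there are at most $(9/\kappa_1)^N2^{ak}$ such points. There are at most $2^{N+ak}$ sequences $(m_i)$. So the union $\mathcal S$ of these sets is deterministic and has at most $(18/\kappa_1)^N4^{ak}$ points.

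Suppose that $\sum_in_i\leqslant ak$, and let $\lambda\in S^{N-1}$. Round its coordinates independently and without bias to neighboring values in the lattice indexed by $(n_i)$. The result $\lambda'$ lies in $\mathcal S$, and the mean of $|P_F\Gamma^T(\lambda'-\lambda)|^2$ over the rounding is at most
\[
\sum_i\frac{\kappa_1^24^{-n_i}}N|P_FZ_i|^2\leqslant\kappa_1^2k.
\]
Thus, if $\lambda$ is as in the statement, some $\lambda'\in\mathcal S$ satisfies $|P_F\Gamma^T\lambda'-z|\leqslant2\kappa_1\sqrt k\leqslant\kappa_0|\lambda'|\sqrt k$. By Lemma \ref{lem_fixed}, for $k\geqslant k_0$ the probability in question is at most
\[
3^N2^{-ak}+(18/\kappa_1)^N(4^a\theta_0)^k.
\]
This is at most $\theta_1^k$ for a suitable $\theta_1<1$, once $C_1$ is large enough.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_DM}]
Let $\hat\lambda$ be a measurable minimizer of $\|\Gamma^T\lambda\|_{T^\circ}$ over $S^{N-1}$, and put $U=\Gamma^T\hat\lambda$. The inradius of $\Gamma T$ equals $\|U\|_{T^\circ}$. Let $m'=\lfloor m/4\rfloor$, and take $C$ so large that $m'\geqslant C_1N$.

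Suppose that $\PP\{\|U\|_{T^\circ}\leqslant t\}\geqslant\theta_1^{m'/2}$. By Lemma \ref{lem_uniform}, the law of $U$ conditioned on this event satisfies \eqref{eq_wSBA} with constants $(\kappa_1,\sqrt{\theta_1})$ in all dimensions $k\geqslant m'$. Lemma \ref{lem_norms} then gives $t\geqslant c\,w_{>m}(T)/K$. For every smaller $t$, the probability is therefore below $\theta_1^{m'/2}\leqslant e^{-cm}$.
\end{proof}

\section{Prediction error}\label{sec_prediction}

If $\xi_1$ is symmetric, we may write $\xi_i=f_0(g_i)$, where $f_0$ is odd and $g=(g_i)$ is standard gaussian in $\R^N$. Let $\gamma$ be the standard gaussian measure on $\R$, and define
\[
\beta=\frac{w_{\leqslant N}(T\cap r^\ast B_2)}{w(T\cap r^\ast B_2)}\leqslant1.
\]

\begin{thm}[Prediction error]\label{thm_prediction}
Let the norm be $\psi$-regular and let $\xi_1$ be symmetric. Let $Z$ be isotropic and satisfy wSBA$(\kappa,\theta)$. Suppose that $r_Q\leqslant Mr^\ast$ with $M\geqslant1$, and that $\eta^\ast\leqslant c$. Then, for every odd Lipschitz function $f:\R\to\R$,
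\begin{multline}\label{eq_prediction}
\E\min\left\{1,|\Sigma^{1/2}(\hat\alpha-\alpha^\ast)|\right\}\\
\leqslant C\psi\Big(b^\ast+\|f-f_0\|_{L_2(\gamma)}+\sqrt{\mathrm{Lip}(f)\,\beta}\Big)+\PP\{|\xi|^2>4N\}+2e^{-cN}.
\end{multline}
Moreover,
\begin{equation}\label{eq_beta}
\beta\leqslant2\psi\Big(\sqrt{\eta^\ast+N^{-1/2}}\Big).
\end{equation}
Here $c$ depends only on $\kappa,\theta$, and $C$ only on $\kappa,\theta,\psi,M$.
\end{thm}

For gaussian noise and $\psi(u)=C_0u^a$, the bound is of order $(b^\ast)^a+(\eta^\ast+N^{-1/2})^{a^2/4}$.

The proof never determines $\|\hat\alpha\|$ precisely. Uniform convexity makes the interpolant of the noise a uniformly continuous odd function of $\xi$. Uniform smoothness shows that the range of this function has small width in every $N$-dimensional projection. The next lemma shows that such a function is small. Bounding derivatives along the gaussian semigroup by a width is an idea from Eldan \cite{Eldan}.

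\begin{Lemma}\label{lem_variance}
Let $V\subset\R^p$ be a symmetric convex body and let $H:\R^N\to V$ be Lipschitz for the Euclidean norms. Then
\[
\E|H(g)-\E H(g)|^2\leqslant2\,\mathrm{Lip}(H)\,w_{\leqslant N}(V).
\]
\end{Lemma}

\begin{proof}
Let $J_s(x)$ be the Jacobian of $x\mapsto\E H(e^{-s}x+\sqrt{1-e^{-2s}}\,g)$. By the variance identity for the Ornstein--Uhlenbeck semigroup, the left side equals $2\int_0^\infty\E\|J_s(g)\|_{\mathrm{HS}}^2\,ds$. The operator norm of $J_s(x)$ is at most $e^{-s}\mathrm{Lip}(H)$. For any linear isometry $O:\R^N\to\R^p$, gaussian integration by parts gives
\[
\tr(O^TJ_s(x))=\frac{e^{-s}}{\sqrt{1-e^{-2s}}}\,\E\ip{Og}{H(e^{-s}x+\sqrt{1-e^{-2s}}\,g)}\leqslant\frac{e^{-s}\,w_{\leqslant N}(V)}{\sqrt{1-e^{-2s}}}.
\]
This bounds the nuclear norm of $J_s(x)$. The squared Hilbert--Schmidt norm is at most the product of the operator and nuclear norms, and $\int_0^\infty e^{-2s}(1-e^{-2s})^{-1/2}ds=1$.
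\end{proof}

For the rest of this section we use the variable $t=\Sigma^{1/2}\alpha$ and multiply the norm by $r^\ast$. This leaves the prediction error, $\psi$, $\eta^\ast$, $b^\ast$, $\beta$ and $r_Q/r^\ast$ unchanged. So we may assume that
\[
\Sigma=I,\qquad T=B,\qquad r^\ast=1,\qquad\omega(1)=\sqrt N,
\]
and write $\alpha^\ast=t_0+t_1$ with $\|t_0\|+|t_1|=b^\ast$.

\begin{proof}[Proof of Theorem \ref{thm_prediction}]
\emph{Step 1: proof of \eqref{eq_beta}.} Put $\tau=(\eta^\ast+N^{-1/2})^{1/2}$. If $\tau>1/4$, then $2\psi(\tau)\geqslant1\geqslant\beta$. So assume that $\tau\leqslant1/4$.

Let $V_0=B\cap B_2$. Fix a subspace $F$ of dimension $N$, and put $G_1=P_FG$ and $G_0=G-G_1$. Let $a$ maximize $\ip{G_0}{\cdot}$ over $B\cap\eta^\ast B_2$, and let $b$ maximize $\ip{G_1}{\cdot}$ over $V_0$. In both cases take the maximizer of least Euclidean norm. Then $a$ is a function of $G_0$, and $b$ is an odd function of $G_1$. By independence of $G_0$ and $G_1$,
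\[
\E\ip G{a+\tau b}\geqslant\omega(\eta^\ast)-\eta^\ast\sqrt N+\tau w(P_FV_0)=(1-2\eta^\ast)\sqrt N+\tau w(P_FV_0).
\]
Since $|a\pm\tau b|\leqslant1/2$, we have $\|a\pm\tau b\|_{V_0}\leqslant\max\{\|a\pm\tau b\|,1/2\}\leqslant5/4$. The average of these two maxima is at most $1+\tau\psi(\tau)$. This follows from \eqref{eq_US} if both norms are at least $1/2$, and otherwise the average is at most $7/8$. As $(a,b)$ and $(a,-b)$ have the same law, $\E\|a+\tau b\|_{V_0}\leqslant1+\tau\psi(\tau)$.

The function $\|G\|_{V_0^\circ}$ is $1$-Lipschitz with mean $\sqrt N$, so its variance is at most $1$. Hence
\[
\E\ip G{a+\tau b}\leqslant\E\big[\|G\|_{V_0^\circ}\|a+\tau b\|_{V_0}\big]\leqslant(1+\tau\psi(\tau))\sqrt N+5/4.
\]
Comparing the two bounds and maximizing over $F$ gives $\beta\leqslant\psi(\tau)+2\tau\leqslant2\psi(\tau)$.

\emph{Step 2: the event for the design.} Write $|y|_N=|y|/\sqrt N$, and let $\hat t(y)$ be the solution of $\Gamma t=y$ of least norm. It is unique by \eqref{eq_UC}, and therefore odd in $y$. Let $m$ be the least integer allowed in Theorem \ref{thm_DM}. If $\eta^\ast\leqslant c$, then
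\[
w_{>m}(B)\geqslant w_{>m}(B\cap\eta^\ast B_2)\geqslant\omega(\eta^\ast)-\eta^\ast\sqrt m\geqslant\sqrt N/2.
\]
Recall that $K(B)\leqslant C(\psi)$. By Theorem \ref{thm_DM} and Lemma \ref{lem_lower}, with probability at least $1-2e^{-cN}$,
\begin{equation}\label{eq_event}
\|\hat t(y)\|\leqslant A|y|_N\quad\text{for all }y,\qquad|t|\leqslant A\left(\|t\|+|\Gamma t|_N\right)\quad\text{for all }t,
\end{equation}
where $A\geqslant1$ depends only on $\kappa,\theta,\psi,M$. In particular, $|\hat t(y)|\leqslant2A^2|y|_N$. In Steps 3 and 4 we fix $\Gamma$ satisfying \eqref{eq_event}.

\emph{Step 3: stability.} We use a midpoint argument, as in \cite{KB}. Let $|y|_N\leqslant3$ and $\|t\|\leqslant6A$. Put $v=\hat t(y)+t$ and $v'=\hat t(y+\Gamma t)$. Since $\Gamma(v'-t)=y$, we have $\|\hat t(y)\|\leqslant\|v'\|+\|t\|$. Since also $\Gamma v=\Gamma v'$, minimality of $v'$ gives
\[
\|v'\|\leqslant\|v\|\leqslant9A,\qquad\|(v+v')/2\|\geqslant\|v'\|\geqslant\|v\|-2\|t\|.
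\]
If $v\neq0$, then \eqref{eq_UC} and concavity give $\|v-v'\|\leqslant\|v\|\psi(2\|t\|/\|v\|)\leqslant9A\psi(\|t\|)$. If $v=0$, then $v'=0$. As $v-v'\in\ker\Gamma$, \eqref{eq_event} yields
\begin{equation}\label{eq_stability}
|\hat t(y+\Gamma t)-\hat t(y)-t|\leqslant C\psi(\|t\|).
\end{equation}
If also $|y'|_N\leqslant3$, the choice $t=\hat t(y'-y)$ gives $|\hat t(y')-\hat t(y)|\leqslant C\psi(|y-y'|_N)$.

Let $\Pi$ be the Euclidean projection onto $\{|y|_N\leqslant3\}$, and put $\Phi=\hat t\circ\Pi$. Then $\Phi$ is odd, takes values in $V=6A^2V_0$, and satisfies
\begin{equation}\label{eq_modulus}
|\Phi(y)-\Phi(y')|\leqslant C\psi(|y-y'|_N)\qquad\text{for all }y,y'\in\R^N.
\end{equation}

\emph{Step 4: the noise.} We may assume that the argument of $\psi$ in \eqref{eq_prediction} is less than $1$, since otherwise the bound is trivial. Then $f\neq0$, so $u=\sqrt{\mathrm{Lip}(f)\beta}$ lies in $(0,1)$.

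Take a maximal $u$-separated subset of $(\R^N,|\cdot|_N)$. By \eqref{eq_modulus} and concavity, the restriction of $\Phi$ to this set has Lipschitz constant at most $C\psi(u)/u$. Extend it to $\R^N$ by Kirszbraun's theorem, compose with the Euclidean projection onto $V$, and take the odd part. We obtain an odd map $\Phi_1:\R^N\to V$ with the same Lipschitz bound and with $\sup|\Phi_1-\Phi|\leqslant C\psi(u)$.

Write $f(g)=(f(g_i))_{i\leqslant N}$. The map $H(g)=\Phi_1(f(g))$ is odd, so it has mean zero. By Lemma \ref{lem_variance},
\[
\E|H(g)|^2\leqslant C\,\frac{\mathrm{Lip}(f)\psi(u)}{u\sqrt N}\cdot\beta\sqrt N=Cu\psi(u)\leqslant C\psi(u)^2.
\]
Hence $\E_g|\Phi(f(g))|\leqslant C\psi(u)$ for every $\Gamma$ satisfying \eqref{eq_event}.

\emph{Step 5: the signal.} Put $y=\xi+\Gamma t_1$, so that $\hat\alpha=\hat t(y+\Gamma t_0)$. By isotropy, $\E|\Gamma t_1|_N\leqslant b^\ast$. Therefore
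\[
\PP\{|y|_N>3\}\leqslant\PP\{|\xi|^2>4N\}+b^\ast,\qquad\E|y-f(g)|_N\leqslant b^\ast+\|f-f_0\|_{L_2(\gamma)}.
\]
If \eqref{eq_event} holds and $|y|_N\leqslant3$, then \eqref{eq_stability} and \eqref{eq_modulus} give
\[
|\hat\alpha-\alpha^\ast|\leqslant|t_1|+C\psi(\|t_0\|)+C\psi(|y-f(g)|_N)+|\Phi(f(g))|.
\]
Taking expectations, and using Step 4 and the concavity of $\psi$, we obtain \eqref{eq_prediction}.
\end{proof}

It remains to deduce $\eta^\ast\to0$ from benign overfitting for the gaussian design. This is a computation with local widths of the kind used in \cite{KZSS,ZKSS}, and we include it for completeness. Let $\Gamma$ be standard gaussian, let $V\subset\R^p$ be compact and convex, and let $y\in\R^N$. Then $y\notin\Gamma V$ exactly when $\min_{|\lambda|=1}\max_{v\in V}\ip\lambda{\Gamma v-y}<0$. So Gordon's inequality, in the form of \cite{TOH}, gives
\begin{equation}\label{eq_gordon}
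\PP\{y\notin\Gamma V\}\leqslant2\,\PP\Big\{\min_{|\lambda|=1}\max_{v\in V}\big(\ip Gv+\ip\lambda{|v|g-y}\big)\leqslant0\Big\},
\end{equation}
where $G$ and $g$ are now fresh independent standard gaussian vectors.

\begin{Lemma}\label{lem_gaussian}
If $b^\ast\to0$ and overfitting is benign for gaussian $Z$, then $\eta^\ast\to0$.
\end{Lemma}

\begin{proof}
We have $|\xi|^2/N\to1$ in probability. Given $\xi\neq0$, the vector $G'=\Gamma^T\xi/|\xi|$ is standard gaussian, and interpolation gives
\begin{equation}\label{eq_dual}
|\xi|=\ip{G'}{\hat\alpha-\alpha^\ast}.
\end{equation}
Since overfitting is benign, this forces $p/N\to\infty$.

Put $W(\rho,x)=w(\rho B\cap xB_2)=\rho\,\omega(x/\rho)$, and fix $s\in(0,1/10)$. As $\rho$ grows, $W(\rho,s)$ increases continuously to $s\E|G|$. So for large $N$ there is $\rho$ with $W(\rho,s)=(1+s^2)\sqrt N$. Since $W(1,s)\leqslant\sqrt N$, we have $\rho>1$.

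Apply \eqref{eq_gordon} conditionally on $\xi$, with $y=\xi$ and $V=(\rho B\cap sB_2)-t_1$. The min-max is at least
\[
\max_{v\in V}\ip Gv-\max_{0\leqslant x\leqslant s+b^\ast}|xg-\xi|=\left(1+s^2-\sqrt{1+s^2}+o_{\PP}(1)\right)\sqrt N.
\]
Thus, with probability tending to one, some interpolant lies in $t_0+\rho B$. In that case $\|\hat\alpha-t_0\|\leqslant\rho+2b^\ast\leqslant(1+2b^\ast)\rho$. Also $|\hat\alpha-t_0|\leqslant s^2$ with probability tending to one. By \eqref{eq_dual} and gaussian concentration, $|\xi|\leqslant(1+2b^\ast)W(\rho,s^2)+O_{\PP}(1)$. Therefore $W(\rho,s^2)\geqslant(1-s^2)\sqrt N$ for large $N$.

The function $W(\rho,\cdot)$ is concave, and $W(\rho,\rho)=\rho\sqrt N$. Hence
\[
\rho\leqslant1+s^2+\frac{2s^2}{s-s^2}\,\rho\leqslant1+s^2+3s\rho.
\]
It follows that
\[
\omega(4s)\geqslant\frac{W(\rho,s^2)}\rho\geqslant\frac{(1-s^2)(1-3s)}{1+s^2}\sqrt N\geqslant(1-4s)\sqrt N.
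\]
So $\eta^\ast\leqslant4s$ for large $N$, and $s$ was arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_main}]
Multiplying each pair $(X_i,Y_i)$ by an independent sign does not change $\hat\alpha$. If $Z$ is symmetric, this produces a sample with the same design law and independent symmetric noise. So we may assume that $\xi_1$ is symmetric.

Suppose that $\eta^\ast\to0$. Then $\beta\to0$ by \eqref{eq_beta}, and $\PP\{|\xi|^2>4N\}\to0$ by the law of large numbers. For each fixed odd Lipschitz $f$, the upper limit of the left side of \eqref{eq_prediction} is at most $C\psi(\|f-f_0\|_{L_2(\gamma)})$. Such functions are dense among the odd functions of $L_2(\gamma)$, so overfitting is benign.

Lemma \ref{lem_rQ} gives the statements about (iii). In particular, $\eta^\ast\to0$ implies benign overfitting for gaussian $Z$, and Lemma \ref{lem_gaussian} is the converse.
\end{proof}

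\section{Discussion}\label{sec_discussion}

\subsection{Why the condition on the fixed point?}

For $\ell_q$ with $1<q<2$, condition (iii) cannot be omitted. Take $\alpha^\ast=0$, $p=n+1$, $\Sigma=\mathrm{diag}(n,1,\ldots,1)$, and
\[
Z=\left(g_0,\ \frac1{\sqrt2}\Big(G+\delta\,\eps\sqrt{\frac n{1-1/N}}\;e_J\Big)\right).
\]
Here $(g_0,G)$ is standard gaussian in $\R^{n+1}$, $\eps$ is a uniform sign, $J$ is uniform on $\{1,\ldots,n\}$, and $\delta\in\{0,1\}$ has mean $1-1/N$. All of them are independent. This vector is symmetric and isotropic. Because of its gaussian part, it satisfies wSBA with absolute constants. If $n/N\to\infty$, then \eqref{eq_lq} holds with $k=1$, so overfitting is benign for the gaussian design.

Fix $N\geqslant2$ and let $n\to\infty$. With probability at least $1/e$, exactly one observation has $\delta=0$; say it is the first. Take the first column of the design matrix, together with the $N-1$ columns that carry the spikes. After division by $\sqrt n$, this submatrix converges to an invertible triangular matrix. Hence $\|\hat\alpha\|_q=O_{\PP}(n^{-1/2})$.

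By H\"older's inequality, the last $n$ coordinates contribute $O_{\PP}(n^{1/q'-1/2})=o_{\PP}(1)$ to the first interpolation equation. So the first coordinate must fit $\xi_1$, and the prediction error is at least $|\xi_1/g_0|-o_{\PP}(1)$, with $g_0$ taken from the first observation. The law of this ratio does not depend on $N$. Thus overfitting is not benign if $n=n_N$ grows fast enough.

Consequently, among the $\ell_q$ norms with $1<q<\infty$, Theorem \ref{thm_main} holds without (iii) exactly when $q\geqslant2$.

\subsection{Scope of the results}

Theorems \ref{thm_DM}, \ref{thm_comparison} and \ref{thm_estimation} hold for all norms, with a loss of at most $C\log(2p)$. The cube shows that a loss of order $\sqrt{\log p}$ can occur. We do not determine the worst loss as a function of $p$.

Theorem \ref{thm_main} does not cover $\ell_1$ or $\ell_\infty$, and we do not claim that the rate in Theorem \ref{thm_prediction} is optimal. We also make no claim when neither the noise nor the design is symmetric. Symmetry is used once, to show in Step 4 that $H(g)$ has mean zero.

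Within these limits, the proof uses only isotropy and the two one-sided estimates \eqref{eq_event}, whose constants may be large. Both estimates come from the small-ball assumption, together with (iii). Curvature of the norm and randomness of the noise then turn these constant-factor bounds into a vanishing prediction error.

\end{document}
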